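# Near-optimal low-rank inference in high-dimensional state-space models, in one pass and without stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Kalman filters that store the posterior covariance as the prior covariance minus a low-rank correction. We prove that a randomized one-pass filter nearly matches the best rank-$r$ corrections chosen with hindsight, for every linear-Gaussian model. Its memory is linear in the state dimension and in $r$. Over $n$ measurements, the losses in memory and accuracy are polylogarithmic when multi-step transitions can be applied in advance. They are $n^{o(1)}$ when the dynamics are revealed one step at a time. No stability, observability, conditioning or eigenvalue decay is assumed. The guarantee covers every filtered covariance, every filtered mean, and the Hessian of the whole state path. We show that no deterministic rule that looks only at the current covariance has this property. We also bound the rank a priori for sparse and total variation priors, and give applications to interior-point inference and to streaming low-rank approximation.

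## 1 Introduction

Exact inference in a state-space model of dimension $d$ manipulates $d\times d$ matrices at every step. Often the data are informative about only a few directions of the current state. It is then natural to store the posterior covariance as a low-rank correction to the prior covariance, and to truncate the correction as measurements arrive.

Pnevmatikakis and Paninski (2012) developed this idea into a low-rank block-Thomas algorithm for penalized models. Their analysis assumes a uniform contraction, so that old truncation errors are forgotten (see also Pnevmatikakis et al., 2014). They asked how the method compares with exact Newton steps, how to choose the truncation, and how to bound the rank for nonsmooth priors. Behind these lies a more basic question. If the exact posterior is close to low rank at every time, can a low-rank recursion follow it?

Later work gives partial answers. Spantini et al. (2015) identify the optimal correction in a static problem. Pförtner et al. (2025) account for truncation in the reported uncertainty. Reduced-rank and ensemble filters approximate the covariance itself by a low-rank matrix, which suits models with little process noise (Schmidt et al., 2023; Nobile and Trigo Trindade, 2025; Cheng et al., 2026). Hierarchical preconditioners control relative error, but work offline on the whole matrix (Xia, 2021).

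The question is difficult even for a state that never moves, where it becomes a problem of streaming matrix sketching. The error of Frequent Directions depends on the *sum* of the neglected eigenvalues (Ghashami et al., 2016), which can be about $d$ times the largest one. Price and Xun (2024) avoid this sum when estimating a single, well-separated eigenvector.

In this paper we answer the question affirmatively, for every rank and for arbitrary time-varying dynamics. The error of our filter is controlled by the *largest* neglected eigenvalue, which is also a lower bound for every method (Theorem 3.4). To our knowledge the one-pass result is new even for a static state.

The main idea is that truncation errors accumulate only when the discarded pieces of information are correlated under the prior. We therefore keep small random sketches of what has been discarded, and require each new discarded piece to be uncorrelated with them.

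## 2 Problem Setup

We work with the model

$$x_1\sim\mathcal N(0,I),\qquad x_t\mid x_{t-1}\sim\mathcal N(A_tx_{t-1},\,I-A_tA_t^T),\qquad y_t\mid x_t\sim\mathcal N(b_t^Tx_t,1),\tag{1}$$

where $x_t\in\mathbb R^d$, $t\le n$ and $\|A_t\|\le1$.

This is a normalization and not a stability assumption. Take any centered linear-Gaussian model with nonsingular prior covariances $C_t$ and nonsingular measurement noise. Replace $x_t$ by $C_t^{-1/2}x_t$, whiten the noise, and process simultaneous measurements one at a time with $A_t=I$. A time without measurements has $b_t=0$. The result has the form (1).

We write $\Phi_{t,s}=A_t\cdots A_{s+1}=\mathrm{Cov}(x_t,x_s)$ for $s\le t$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order and padded with zeros. The norm $\|\cdot\|$ is Euclidean or spectral. The model is fixed independently of the algorithm's random numbers. Arithmetic is exact, and small eigendecompositions are charged their usual cubic cost.

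Newton steps for log-concave models fit the same form. The Hessian of the negative log-posterior over $T$ time steps is

$$H=H_0+\mathrm{blkdiag}\{N_1,\dots,N_T\},\tag{2}$$

where $N_t\succeq0$ comes from the measurements and $H_0$ is block tridiagonal. We assume $H_0\succ0$. Then $\mathcal N(0,H_0^{-1})$ is a Markov chain, and each rank-one term of $N_t$ is a measurement. If the blocks of $H_0$ are diagonal, so are $C_t$ and $A_t$, and scalar recursions compute them in $O(dT)$ time.

The exact filter has covariance $P_t=(I+J_t)^{-1}$, where

$$J_0=0,\qquad J_t=F_t(J_{t-1})+b_tb_t^T,\qquad (I+F_t(J))^{-1}=A_t(I+J)^{-1}A_t^T+I-A_tA_t^T,$$

and $A_1=0$. Put $D_t=(I-A_t^TA_t)^{1/2}$. The Woodbury identity gives

$$F_t(ZZ^T)=A_tZ(I+Z^TD_t^2Z)^{-1}Z^TA_t^T,\tag{3}$$

$$x^TF_t(ZZ^T)x=\min_\omega\ \|\omega\|^2+\|Z^T(A_t^Tx+D_t\omega)\|^2.\tag{4}$$

Thus $F_t$ is monotone and does not increase rank.

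**Definition 2.1.** The *residual information at rank $r$* is $\tau_r=\max_t\lambda_{r+1}(J_t)$.

This number limits every rank-$r$ method, however it is computed.

**Proposition 2.2.** *Suppose that $\mathrm{rank}(I-\hat P_t)\le r$ and $(1-\varepsilon)\hat P_t\preceq P_t$ for all $t$. Then $\varepsilon\ge\tau_r/(1+\tau_r)$.*

*Proof.* We may assume $r<d$. The span of the top $r+1$ eigenvectors of $J_t$ contains a unit vector $v$ with $\hat P_tv=v$. Hence $1-\varepsilon\le v^TP_tv\le1/(1+\lambda_{r+1}(J_t))$. □

## 3 Fast Inference

### 3.1 Conditions for Accurate Truncation

Consider any recursion that discards one vector $z_t$ per step:

$$\tilde J_0=0,\qquad \tilde J_t=F_t(\tilde J_{t-1})+b_tb_t^T-z_tz_t^T\succeq0.\tag{5}$$

By monotonicity, $\tilde J_t+z_tz_t^T\preceq J_t$. The recursion reports the covariance $\tilde P_t=(I+\tilde J_t)^{-1}$ and, starting from $\tilde m_0=0$, the mean

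$$\tilde m_t=A_t\tilde m_{t-1}+(I+\tilde J_t+z_tz_t^T)^{-1}b_t\,(y_t-b_t^TA_t\tilde m_{t-1}).\tag{6}$$

The vectors $z_t$ do not depend on the observed values, and in this subsection we regard them as fixed.

Let $\Gamma$ be the prior covariance matrix of the discarded variables $z_t^Tx_t$, so that

$$\Gamma_{ts}=z_t^T\Phi_{t,s}z_s\qquad(s\le t).$$

We write $\Gamma_U$ for its principal submatrix on a set of times $U$, and $\Gamma_{\le t}$ when $U=\{1,\dots,t\}$. In the setting of (2), $\tilde H$ denotes $H$ minus the quadratic form $\sum_t(z_t^Tx_t)^2$, expressed in the original coordinates.

**Proposition 3.1.** *If $\|\Gamma\|\le\varepsilon<1$, then for every $t$*

$$P_t\preceq\mathbb E\,(x_t-\tilde m_t)(x_t-\tilde m_t)^T\preceq\tilde P_t\preceq(1-\varepsilon)^{-1}P_t.\tag{7}$$

*In the setting of (2) we also have*

$$H-\varepsilon H_0\preceq\tilde H\preceq H.\tag{8}$$

*Proof.* Fix $t$. Given $x$ and $\omega=(\omega_2,\dots,\omega_t)$, define a path by

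$$x_t=x,\qquad x_{s-1}=A_s^Tx_s+D_s\omega_s.$$

For standard Gaussian $(x,\omega)$ this is the prior, run backwards. Define the linear maps

$$\eta(x,\omega)=(b_s^Tx_s)_{s\le t},\qquad \zeta(x,\omega)=(z_s^Tx_s)_{s\le t}.$$

The squared operator norm of $\zeta$ is $\|\Gamma_{\le t}\|$. Induction using (4) gives

$$x^TJ_tx=\min_\omega\big(\|\omega\|^2+\|\eta\|^2\big),\qquad x^T\tilde J_tx=\min_\omega\big(\|\omega\|^2+\|\eta\|^2-\|\zeta\|^2\big).\tag{9}$$

Since $\|\zeta(x,\omega)\|^2\le\varepsilon(\|x\|^2+\|\omega\|^2)$, we obtain $I+\tilde J_t\succeq(1-\varepsilon)(I+J_t)$. This is the last inequality in (7). The first is the optimality of the Kalman filter.

For the middle inequality, let $g$ be the gain vector in (6). One step maps the error covariance $\Sigma$ to

$$(I-gb_t^T)(A_t\Sigma A_t^T+I-A_tA_t^T)(I-gb_t^T)^T+gg^T.$$

This map is monotone. Since $g$ is the Kalman gain associated with $\tilde P_{t-1}$, it sends $\tilde P_{t-1}$ to $(I+\tilde J_t+z_tz_t^T)^{-1}\preceq\tilde P_t$. The inequality follows by induction.

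Finally, $H-\tilde H=EE^T$, where the columns of $E$ represent the discarded variables, and $\Gamma=E^TH_0^{-1}E$. This gives (8). □

To bound $\Gamma$ we study its off-diagonal blocks. Let $U$ consist of times at most $m$, and $V$ of times after $m$. Then

$$\Gamma_{V,U}=OX,\qquad X=[\Phi_{m,s}z_s]_{s\in U},\qquad O=[z_t^T\Phi_{t,m}]_{t\in V},\tag{10}$$

where $X$ is listed by columns and $O$ by rows. The vectors $X^Tx_m$ and $Ox_m$ are the conditional means of the discarded variables given $x_m$. Therefore

$$\|X\|^2\le\|\Gamma_U\|,\qquad \|O\|^2\le\|\Gamma_V\|.\tag{11}$$

The next lemma shows that $X$ inherits the approximate rank of the exact filter.

**Lemma 3.2.** *If $\|\Gamma_{\le m}\|\le1$, then $XX^T\preceq4J_m$. In particular, $\sigma_{r+1}(X)\le2\sqrt{\tau_r}$.*

*Proof.* It suffices to treat $U=\{1,\dots,m\}$, for which $X^Tx=\zeta(x,0)$. Let $\omega^*$ attain the first minimum in (9), so that $\|\omega^*\|^2\le x^TJ_mx$. Since $\tilde J_m\succeq0$, the second formula in (9) gives $\|\zeta(x,\omega^*)\|^2\le x^TJ_mx$. Hence

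$$\|X^Tx\|\le\|\zeta(x,\omega^*)\|+\|\zeta(0,\omega^*)\|\le2\,(x^TJ_mx)^{1/2}.\qquad□$$

A small $\tau_r$ does not make ordinary truncation accurate. Call a rule *memoryless of rank $\rho$* if it has the form

$$\tilde J_t=R_t\big(F_t(\tilde J_{t-1})+b_tb_t^T\big),$$

where each $R_t$ is a fixed deterministic map. Its output must be positive semidefinite, of rank at most $\rho$, and have range inside that of its input. Examples are truncated eigendecomposition and Frequent Directions shrinkage.

**Proposition 3.3.** *For every memoryless rule of rank $\rho<d$ and every $\tau>0$, there is a model with $\tau_1\le\tau$ on which the rule overestimates some variance by the factor $1+\tau\lfloor n/(\rho+1)\rfloor$.*

*Proof.* Divide time into rounds of $\rho+1$ steps, with measurement vectors $\sqrt\tau e_1,\dots,\sqrt\tau e_{\rho+1}$. Within a round the state is constant. Suppose the rule starts round $j$ from the zero matrix. It then ends with a matrix that has a unit null vector $v_j\in\mathrm{span}\{e_1,\dots,e_{\rho+1}\}$.

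Between rounds $j$ and $j+1$, use the transition $v_{j+1}v_j^T$. By (3), the rule does start every round from zero.

The exact filter starts round $j$ from $(j-1)\tau v_jv_j^T$, by induction. Indeed, the round adds $\tau\sum_{i\le\rho+1}e_ie_i^T$, making $v_j$ an eigenvector with eigenvalue $j\tau$, and the transition retains only that direction. Thus $\lambda_2(J_t)\le\tau$ throughout. After round $j$ the true variance along $v_j$ is $1/(1+j\tau)$, while the rule reports $1$. □

### 3.2 The Guarded Low-Rank Algorithm

Our algorithm restricts what may be discarded. At step $t$ it receives a *guard* $W_t$, a matrix with $d$ rows and at most $\rho-r$ columns. It discards only a vector orthogonal to the guard. Truncations that preserve prescribed vectors are known in preconditioning (Gu et al., 2010). Here the vectors are generated from the algorithm's own earlier errors.

**Algorithm 1: Guarded low-rank filter**

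Start with $Z=0\in\mathbb R^{d\times\rho}$. For $t=1,\dots,n$:

1. Set $Z\leftarrow[\,A_tZ(I+Z^TD_t^2Z)^{-1/2},\ b_t\,]$. ($\rho$ products with $A_t$, and $O(d\rho^2)$)
2. Update the mean by (6), using the Woodbury form of $(I+ZZ^T)^{-1}$. (One product with $A_t$, and $O(d\rho^2)$)
3. Among unit vectors $u$ with $W_t^TZu=0$, choose one minimizing $\|Zu\|$. Put $z_t=Zu$. ($O(d\rho^2)$)
4. Set $Z\leftarrow ZQ$, where the columns of $Q$ are an orthonormal basis of $u^\perp$. ($O(d\rho^2)$)
5. Pass $z_t$ to the sketches that produce later guards.

In step 1 we use $Z^TD_t^2Z=Z^TZ-(A_tZ)^T(A_tZ)$. The stated costs assume $\rho\le d$, since otherwise no truncation is needed.

The matrices $\tilde J_t=ZZ^T$ satisfy (5). The constraint in step 3 defines a subspace of dimension at least $r+1$. At that point $ZZ^T\preceq J_t$, so the Courant–Fischer theorem gives

$$\|z_t\|^2\le\tau_r.\tag{12}$$

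**Theorem 3.4.** *Let $n\ge2$, $r\ge1$, $0<\delta<1$, and $r'=r+\log(n/\delta)$. In each setting below there is a randomized choice of guards, requiring no knowledge of $\tau_r$, with the following property. For every model (1) with $\varepsilon:=\nu\tau_r<1$, with probability at least $1-\delta$ we have $\|\Gamma\|\le\varepsilon$. Consequently (7) holds at all times, and (8) holds for the whole path.*

*(a) One pass, known dynamics. Suppose that at step $t$ we can multiply by $\Phi_{m,t}$ for $m\ge t$. Then*

$$\nu=O(\log^5n),\qquad\rho=O(r'\log^7n).$$

*The algorithm stores $O(r'\log^8n)$ vectors and makes $O(\log n)$ such multiplications per step.*

*(b) One pass, dynamics revealed online. Suppose that $A_t$ is available only at step $t$. For any integer $h\ge1$, and with an absolute constant $C$,*

$$\nu\le(C\log n)^{2h+4},\qquad\rho=O(h\,r'n^{1/h}\log n).$$

*The algorithm stores $O(h\,r'n^{2/h}\log^2n)$ vectors.*

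*(c) Smoothing. Suppose that past vectors $z_s$ and transitions $A_s$ are retained. Then*

$$\nu=O(\log^2n),\qquad\rho=O(r'\log n).$$

*On average, a step takes $O(r'\log^2n)$ products with transitions or their transposes, and $O(d\rho^2)$ arithmetic.*

*In (a) and (b), each measurement is read once. A step takes $O(d\rho^2)$ arithmetic, plus $O(d)$ arithmetic and at most one product with $A_t$ for each stored vector.*

Setting (a) includes known diagonal dynamics. In (b), choosing $h\approx\sqrt{\log n/\log\log n}$ makes all the losses $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. By Proposition 2.2, the accuracy is within a factor $2\nu$ of the best that any sequence of rank-$r$ corrections can attain.

### 3.3 Tools for the Analysis

We use the following consequence of Corollary 10.9 of Halko et al. (2011), with target rank and oversampling both equal to $q$.

**Range finding.** There is an absolute constant $C_0\ge1$ with this property. Let $M$ be a fixed matrix with at most $n$ columns. Let $q\ge4$, let $\Omega$ be standard Gaussian with $2q$ columns, and let $\Pi$ be the orthogonal projector onto the range of $M\Omega$. With probability at least $1-6e^{-q}$,

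$$\|(I-\Pi)M\|\le C_0\sqrt n\,\sigma_{q+1}(M).\tag{13}$$

From now on put

$$\tau=\tau_r,\qquad p=\lceil\log_2(2C_0n)\rceil,\qquad q_0=4+\lceil\log(6n/\delta)\rceil.$$

If $\tau=0$, then $\Gamma=0$ by (12), so we assume $\tau>0$.

Each construction below uses fewer than $n$ sketches $S=M\Omega$ as guards, with $q\ge q_0$ and an independent $\Omega$ for each. The matrix $M$ is determined by the vectors discarded up to some time $m$. The sketch enters the guard, as $\Phi_{t,m}S$, only at times $t>m$. Hence $M$ is independent of its own $\Omega$. By a union bound, all these sketches satisfy (13) with probability at least $1-\delta$. **The rest of the proof is deterministic, on this event.**

If a sketch guards a set of times $V$, then $OS=0$ in the notation of (10). By (11), for any matrix $M'$ with $d$ rows,

$$\|OM'\|\le\|\Gamma_V\|^{1/2}\,\|(I-\Pi)M'\|.\tag{14}$$

We also use the standard inequality $\sigma_{i+j+1}(MN)\le\sigma_{i+1}(M)\sigma_{j+1}(N)$, and the dyadic decomposition of a triangle (see Kwapień and Pełczyński, 1970).

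**Halving.** Partition a square matrix into $k\times k$ blocks, with $k\le n$. Repeatedly halving the list of blocks splits its strictly lower block triangle into fewer than $k$ rectangles, arranged in at most $p$ layers. Rectangles in one layer share no rows and no columns. Extracting a layer increases neither the spectral norm nor the trace norm. Extracting the triangle therefore increases each by a factor of at most $p$.

A single pass cannot compute powers of a Gram matrix in small memory by the usual iteration, but it can apply powers of its triangular part. The next lemma shows that these suffice. It is a Landau–Kolmogorov inequality, in the spirit of Kallman and Rota (1970).

**Lemma 3.5.** *Let $G+G^T\succeq-\theta I$ with $\theta>0$. Let $u$ be a unit vector with $\|u^TG^k\|\le\theta^k$ for some $k\ge2$. Then $\|u^TG\|\le7(k-1)^2\theta$.*

*Proof.* Differentiating $\|e^{-sG}v\|^2$ shows that $\|e^{-sG}\|\le e^{s\theta/2}$ for $s\ge0$. For a unit vector $v$, put $f(s)=u^Te^{-sG}v$. On $[0,1/\theta]$ we have $|f|\le\sqrt e$ and $|f^{(k)}|\le\sqrt e\,\theta^k$. The Taylor polynomial of $f$ at $0$ of degree $k-1$ is therefore bounded by $2\sqrt e$ on this interval.

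Markov's inequality states that a polynomial of degree $j$ bounded by $B$ on an interval of length $\ell$ has derivative at most $2j^2B/\ell$ in absolute value there. Hence

$$|u^TGv|=|f'(0)|\le4\sqrt e\,(k-1)^2\theta\le7(k-1)^2\theta.\qquad□$$

### 3.4 Proof for Smoothing and for Known Dynamics

Apply halving to the times $1,\dots,n$. Each of the $n-1$ splits produces a left interval $U$, ending at a time $m$, and an adjacent right interval $V$. Let $X$ be as in (10). We build a sketch $S$ from $X$, and include $\Phi_{t,m}S$ in the guard for $t\in V$. Each time belongs to at most $p$ splits, so we take $\rho=2pq+r$.

**Lemma 3.6.** *Let $\varepsilon\ge2\tau+p^2\beta^2$. Suppose that at every split,*

$$\|\Gamma_{\le m}\|\le\varepsilon\quad\text{implies}\quad\|(I-\Pi)X\|\le\beta.$$

*Then $\|\Gamma\|\le\varepsilon$.*

*Proof.* We use induction on $t$. Assume $\|\Gamma_{\le t-1}\|\le\varepsilon$, and put $\Lambda=\|\Gamma_{\le t}\|$. Every split whose right interval has begun by time $t$ has $m\le t-1$. By (10) and (14), its rectangle, restricted to times up to $t$, has norm at most $\beta\sqrt\Lambda$.

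A layer plus its transpose has the same bound. The diagonal has norm at most $\tau$, by (12). Thus

$$\Lambda\le\tau+p\beta\sqrt\Lambda\le\tau+\tfrac12p^2\beta^2+\tfrac12\Lambda,$$

and so $\Lambda\le\varepsilon$. □

*Proof of Theorem 3.4(c).* Take

$$\nu=18p^2,\qquad q=q_0+r,\qquad S=(XX^T)^pX\Omega.$$

Suppose $\|\Gamma_{\le m}\|\le\varepsilon$. For a unit vector $v$, Jensen's inequality gives $\|v^TX\|^{2p+1}\le\|v^T(XX^T)^pX\|$. Apply this to $v\perp S$. By (13) and Lemma 3.2,

$$\|(I-\Pi)X\|\le(C_0\sqrt n)^{1/(2p+1)}\,\sigma_{r+1}(X)\le4\sqrt\tau.$$

Lemma 3.6 applies with $\beta=4\sqrt\tau$. A product with $X$ or $X^T$ is one sweep over $U$, so all the sketches together take $O(np^2q)$ transition products. □

*Proof of Theorem 3.4(a).* Let $G$ be the strictly lower triangular part of $X^TX$, and take

$$\nu=152p^5,\qquad q=q_0+r(1+p\nu),\qquad S=XG^p\Omega.$$

This sketch can be formed in one pass. Start with $Y_0=\dots=Y_p=0$, each of size $d\times2q$. At time $t\in U$, compute $\xi=\Phi_{m,t}z_t$ and draw a Gaussian row $c_0$. Set

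$$c_{j+1}=\xi^TY_j\quad(0\le j<p),\qquad\text{and then}\qquad Y_j\leftarrow Y_j+\xi c_j\quad(0\le j\le p).\tag{15}$$

By induction, $c_j$ is row $t$ of $G^j\Omega$. At time $m$ we therefore have $Y_p=S$. The active splits hold $O(p^2q)$ vectors in total, as claimed.

We now verify the hypothesis of Lemma 3.6. Suppose $\|\Gamma_{\le m}\|\le\varepsilon=\nu\tau$. By (11) and Lemma 3.2, $X^TX$ is the sum of a matrix of trace norm at most $r\nu\tau$ and a matrix of spectral norm at most $4\tau$. Taking triangular parts, and putting $\theta=10p\tau$, gives

$$\sigma_{r\nu+1}(G)\le p\tau+4p\tau=\theta/2.$$

It follows that $\sigma_{q+1}(XG^p)\le2\sqrt\tau\,(\theta/2)^p$. By (13) and the choice of $p$,

$$\|(I-\Pi)XG^p\|\le\sqrt\tau\,\theta^p.$$

Let $v\perp S$ be a unit vector with $\|X^Tv\|^2>\tau$, and put $u=X^Tv/\|X^Tv\|$. The last display gives $\|u^TG^p\|\le\theta^p$. The diagonal entries of $X^TX$ are at most $\tau$ by (12), so $G+G^T\succeq-\tau I\succeq-\theta I$. Lemma 3.5 now yields

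$$\|X^Tv\|^2=(v^TXu)^2\le u^TX^TXu\le\tau+14p^2\theta\le150p^3\tau.$$

The same bound is trivial when $\|X^Tv\|^2\le\tau$. Thus Lemma 3.6 applies with $\beta^2=150p^3\tau$, since $2\tau+p^2\beta^2\le\nu\tau$. □

### 3.5 Proof for Dynamics Revealed Online

The entries of $X^TX$ depend on future transitions, but those of $\Gamma$ do not. We therefore take powers of triangular parts of $\Gamma$ itself. To keep these close to low rank, we treat one time scale at a time.

*Proof of Theorem 3.4(b).* Put

$$K=\lceil n^{1/h}\rceil,\qquad q=q_0+r(1+pK),\qquad\rho=2hq+r.$$

For $0\le\ell\le h$, partition time into consecutive *level-$\ell$ intervals* of length $K^\ell$, cut off at $n$. An interval $U$ of level $\ell\ge1$ has at most $K$ children $U_1,U_2,\dots$ of level $\ell-1$.

*The guards.* Let $G$ be the strictly lower block triangular part of $\Gamma_U$, with blocks given by the children. For a child $U_i$ with $i\ge2$, let $U_{<i}$ be the union of the earlier children, and let $m$ be its last time. Let $G_i$ be the principal submatrix of $G$ on $U_{<i}$. Factor $\Gamma_{U_i,U_{<i}}=O_iX_i$ as in (10). During $U_i$, the guard includes $\Phi_{t,m}S_i$, where

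$$S_i=X_iG_i^p\Omega_i.$$

At most $h$ sketches guard any one time. Every time $t\ge2$ begins exactly one child that is not a first child, so $n-1$ sketches are used in all.

To form $S_i$ we modify (15). Keep matrices $Y_j$ for the completed children and $Y'_j$ for the current child, all zero at the start of $U$. At each step $t\in U_{<i}$, multiply them by $A_t$ and draw a Gaussian row $c_0$. Then set

$$c_{j+1}=z_t^TY_j\quad(0\le j<p),\qquad Y'_j\leftarrow Y'_j+z_tc_j\quad(0\le j\le p).$$

When a child ends, add $Y'_j$ to $Y_j$ and reset $Y'_j$ to zero. Again $c_j$ is row $t$ of $G_i^j\Omega_i$, and $Y_p=S_i$ at time $m$. Running this for every level and every $i$ takes $O(hKpq)$ vectors.

*The induction.* Put

$$a=15p^2,\qquad\theta_\ell=2a^{\ell+2}\tau,\qquad\nu=2a^{h+2},$$

so that $\theta_h=\varepsilon<1$. We claim that

$$\|\Gamma_{U\cap[1,t]}\|\le\theta_\ell\quad\text{for every $t$ and every level-$\ell$ interval }U.\tag{16}$$

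The case $t=n$, $\ell=h$ is the theorem. We use induction on $t$ and, for fixed $t$, on $\ell$. For $\ell=0$ the claim follows from (12).

Let $\ell\ge1$ and $\theta=\theta_{\ell-1}$. Cut off $U$ and its children at time $t$. The diagonal blocks of $\Gamma_U$ have norm at most $\theta$, by the induction on $\ell$. Since $\Gamma_U\succeq0$,

$$G+G^T\succeq-\theta I.\tag{17}$$

Consider a nonempty child $U_i$ with $i\ge2$. All of $U_{<i}$ precedes $t$. The induction on $t$ gives both $\|\Gamma_{\le t-1}\|\le1$ and $\|\Gamma_{U_{<i}}\|\le\theta_\ell$. Lemma 3.2 therefore applies at every time in $U_{<i}$.

Split $G_i$ by halving. By (10), (11) and Lemma 3.2, each rectangle is within $2\sqrt{\tau\theta_\ell}$ of a matrix of rank at most $r$. There are fewer than $K$ rectangles, in at most $p$ layers. Hence

$$\sigma_{rK+1}(G_i)\le2p\sqrt{\tau a\theta}\le\theta/2,$$

where we used $\theta\ge2a^2\tau\ge16p^2a\tau$. Also $\sigma_{r+1}(X_i)\le2\sqrt\tau$, so

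$$\sigma_{q+1}(X_iG_i^p)\le2\sqrt\tau\,(\theta/2)^p.$$

Because $G$ is strictly block lower triangular, block row $i$ of $G^{p+1}$ is $O_iX_iG_i^p$, padded with zeros. By (13) and (14), its norm is at most

$$\sqrt\theta\cdot C_0\sqrt n\cdot2\sqrt\tau\,(\theta/2)^p.$$

The first block row is zero. There are at most $K\le n$ block rows, and $\tau\le\theta$. Therefore

$$\|G^{p+1}\|\le2C_0n\,2^{-p}\,\theta^{p+1}\le\theta^{p+1}.$$

With (17), Lemma 3.5 gives $\|G\|\le7p^2\theta$. Finally,

$$\|\Gamma_U\|\le\theta+14p^2\theta\le\theta_\ell,$$

which proves (16). □

## 4 The State Prior and Nonsmooth Penalties

Theorem 3.4 reduces the choice of rank to a property of the exact posterior. We now bound $\tau_r$ from the model. In this section $t$ indexes the $T$ original time steps. This loses nothing, because $J_t$ only increases while simultaneous measurements are processed.

### 4.1 Gaussian Priors

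Suppose there are at most $b$ measurements per time step. Suppose also that every normalized transition across $m$ steps has at most $k$ singular values above some $\sigma<1$. For $t>m$, the matrix $I-P_t$ differs from $\Phi_{t,t-m}(I-P_{t-m})\Phi_{t,t-m}^T$ by a matrix of rank at most $bm$. For $t\le m$ it has rank at most $bm$. Hence

$$\tau_{bm+k}\le\sigma^2/(1-\sigma^2).$$

For $k=0$ this is the logarithmic rank estimate behind the algorithms of Pnevmatikakis and Paninski (2012) and Pnevmatikakis et al. (2014). Each mode that fails to decay adds one to $r$.

### 4.2 Sparse Priors

Smoothed $l_1$ and total variation penalties, diagonal random-walk priors and ridge terms all give prior Hessians of the form

$$x^TH_0x=\sum_{i=1}^d\Big(\sum_t\alpha_{it}x_{it}^2+\sum_tw_{it}(x_{i,t+1}-x_{it})^2\Big),\qquad\alpha_{it},w_{it}\ge0.$$

As the smoothing is removed, the weights $w_{it}$ can diverge, and a uniform contraction is no longer available. The following bounds do not involve these weights.

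**Proposition 4.1.** *Let $H_0\succ0$ have the form above.*

1. *Suppose $\|N_t\|\le\beta$ for all $t$, and at each time at most $r$ coordinates have $\alpha_{it}<\alpha$. Then $\tau_r\le\beta T/\alpha$.*
2. *Suppose $\mathrm{tr}\,N_t\le\beta_1$ for all $t$, and all $\alpha_{it}\ge\alpha_0>0$. Then $\tau_r\le\beta_1(1+\log T)/(\alpha_0(r+1))$ for every $r$.*

*Proof.* Fix $t$, and let $g_i(s)$ be the prior covariance of $x_{is}$ and $x_{it}$ in the original coordinates. It is nonnegative, because $H_0$ is positive definite with nonpositive off-diagonal entries.

The vector $g_i$ solves a tridiagonal system with right-hand side $e_t$. Summing its first $s<t$ equations, and then all its equations, gives

$$w_{is}\big(g_i(s+1)-g_i(s)\big)=\sum_{j\le s}\alpha_{ij}g_i(j),\qquad\sum_j\alpha_{ij}g_i(j)=1.$$

Thus $g_i$ is nondecreasing up to time $t$. (If $w_{is}=0$, the chain splits and $g_i$ vanishes up to $s$.) Also $\alpha_{it}g_i(t)\le1$.

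Taking $\omega=0$ in (9) gives

$$J_t\preceq\sum_{s\le t}\Delta_sN_s\Delta_s,\qquad\Delta_s=\mathrm{diag}\{g_i(s)/\sqrt{g_i(t)}\},\qquad\Delta_s^2\preceq\mathrm{diag}\{g_i(s)\}.$$

In the first case, $J_t\preceq\beta T\,\mathrm{diag}\{g_i(t)\}$, and all but $r$ of the $g_i(t)$ are at most $1/\alpha$.

In the second case, monotonicity and $\sum_jg_i(j)\le1/\alpha_0$ give $g_i(s)\le1/(\alpha_0(t-s+1))$. Hence $\mathrm{tr}\,J_t\le\beta_1(1+\log T)/\alpha_0$. □

For example, Nesterov smoothing of $\lambda\|x_t\|_1$ at level $\mu$ gives $\alpha_{it}\ge\lambda/\mu$ wherever $|x_{it}|<\mu$. If the current iterate has at most $r$ other entries at each time, then $\tau_r\le\beta T\mu/\lambda$. For small $\mu$, the required rank is therefore governed by the instantaneous sparsity.

## 5 Applications

### 5.1 Newton Steps in Penalized Models

**Corollary 5.1.** *Suppose that $H_0$ has diagonal blocks and that $\tau_r\le c/\log^2n$, for a small absolute constant $c$. With probability at least $1-\delta$, after $O(nd\,r'^2\log^2n)$ preprocessing, any system $Hs=-\nabla$ can be solved to relative error $\gamma\le1/2$ in the $H$-norm in time $O(nd\,r'\log n\log(1/\gamma))$.*

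*Proof.* Apply Theorem 3.4(c), with $c$ small enough that $\varepsilon\le1/3$. By (9), each block-Thomas pivot of $\tilde H$ is the corresponding pivot of $H_0$ plus $C_t^{-1/2}\tilde J_tC_t^{-1/2}$. It is thus diagonal plus rank $\rho$. Once the Woodbury factors are formed, a solve with $\tilde H$ costs $O(nd\rho)$.

By (8), the eigenvalues of $\tilde H^{-1}H$ lie in $[1,3/2]$. Each iteration $s\leftarrow s-\tilde H^{-1}(Hs+\nabla)$ therefore halves the error in the $H$-norm. □

No condition number appears, and the smoothing level enters only through $\tau_r$. The rank can also be selected at run time. A product with $\Gamma$ costs one forward and one backward sweep, so one can estimate $\|\Gamma\|$ by the power method and double $r$ until the estimate is small.

### 5.2 Streaming Low-Rank Approximation

**Corollary 5.2.** *Let the rows of $B\in\mathbb R^{n\times d}$ arrive in any fixed order. In one pass, storing $O(r'\log^8n)$ vectors, one can compute a matrix $Z$ such that, with probability at least $1-\delta$,*

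$$0\preceq B^TB-ZZ^T\preceq O(\log^5n)\,\sigma_{r+1}(B)^2\,I.$$

*Proof.* Apply Theorem 3.4(a) to a constant state, with the rows of $B$ as measurement vectors. Then $\tau_r=\sigma_{r+1}(B)^2$, and $B^TB-ZZ^T=\sum_tz_tz_t^T$ has norm $\|\Gamma\|$. In bounding $\Gamma$, the condition $\varepsilon<1$ was used only to invoke Lemma 3.2. Here $XX^T\preceq J_m$ holds directly, so that condition is unnecessary. □

For comparison, Frequent Directions with $\rho$ vectors guarantees the error $\sum_{i>r}\sigma_i(B)^2/(\rho-r)$. When the neglected spectrum is flat, that guarantee matches Corollary 5.2 only if $\rho$ is within a polylogarithmic factor of $d$.

## 6 Discussion

We have shown that a low-rank recursion can follow the exact filter whenever the exact filter stays sufficiently close to low rank. Contraction of the dynamics is not needed, provided the recursion keeps a small randomized record of what it has discarded.

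The results are complexity bounds in exact arithmetic. We have not optimized the logarithmic factors or tested the method numerically, and we bound the cost of a Newton step but not the number of steps. Two questions remain open. The first is whether the $n^{o(1)}$ loss for online dynamics can be made polylogarithmic. The second is whether a deterministic filter with auxiliary memory can achieve the same guarantees, which Proposition 3.3 does not exclude.
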